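# Safe Linear Bandits over Unknown Polytopes with Bounded Efficacy Regret

Claude

*Autonomous unpublished manuscript*

**Abstract.** In a safe linear bandit (SLB), a learner solves a linear program online from noisy evaluations of its unknown objective and constraints, and pays in each round for lost reward and for violations. Over polytopes, Gangrade, Chen and Saligrama obtained efficacy regret $O(\Gamma^{-1}d^2\log^2T)$ and safety violation $\widetilde O(d\sqrt T)$, where $\Gamma$ is a gap of the instance. Their method is intractable and their analysis uses a rank assumption.

We give a polynomial-time method, TOSS, whose efficacy regret is, with high probability, bounded independently of $T$ on every instance. At a nondegenerate optimum the bound is $\widetilde O(d^2/\Gamma)$. Whenever $\Gamma>0$, the violation is $\widetilde O(d^2/\Gamma)+O(\sqrt{T\log\log T})$, and the leading term is dimension-free and optimal in $T$. Both costs are always $\widetilde O(d\sqrt T)$, which improves the best efficient guarantee by a factor of $\sqrt d$. We also show that $\Gamma$ alone cannot give polylogarithmic regret at a degenerate optimum, even under the earlier rank assumption. The correct rate there is $\widetilde\Theta(T^{1/4})$, and TOSS attains it.

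## 1 Introduction

The **Safe Linear Bandit (SLB) problem** concerns a linear program $\max\langle\theta,x\rangle: Ax\le\alpha$ in $\mathbb R^d$, in which $\theta$ and $U$ of the rows $a^i$ of $A$ are unknown. The learner plays actions $x_t$ and sees noisy values of the reward and the unknown constraints. No safe action is given. With $x^*$ an optimum, the *efficacy regret* and *net safety violation* are

$$\mathscr E_T=\sum_{t\le T}\langle\theta,x^*-x_t\rangle_+,\qquad \mathscr S_T=\sum_{t\le T}\Big(\max_i\,\langle a^i,x_t\rangle-\alpha^i\Big)_+ .$$

Gangrade, Chen and Saligrama (2024), henceforth GCS, showed that one of these must be $\Omega(\sqrt T)$ even on well-separated instances. Their main result (Theorem 7.3) concerns the doubly-optimistic method DOSS. It assumes generic noise, and that any $d$ constraints active at $x^*$ are linearly independent (Assumption 7.1). It states that, with probability $1-\delta$,

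$$\mathscr E_T=O\big(\Gamma^{-1}(d^2\log^2T+d\log T\log(U/\delta))\big),\qquad \mathscr S_T=\widetilde O(d\sqrt T).\tag{1}$$

The lower bound explains the $\sqrt T$ in (1), but leaves the following open.

> If violations of order $\sqrt T$ are allowed, must efficacy regret grow at all? Are the factor $d$ in the violation, the rank assumption and the intractability necessary?

**Our contributions** answer these questions with one algorithm, which needs neither the horizon nor any gap.

- **Efficacy regret is bounded on every instance.** This includes degenerate and non-unique optima, and feasible sets with empty interior. If exactly $d$ constraints are active at $x^*$, the bound is $\widetilde O(d^2/\Gamma)$, with no hidden dependence on $T$.
- **The violation has a dimension-free leading term.** If $\Gamma>0$, then $\mathscr S_T=\widetilde O(d^2/\Gamma)+O(\sqrt{T\log(U\log T/\delta)})$. The rate $\sqrt{T\log\log T}$ is optimal among time-uniform guarantees.
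- **The minimax rate $\widetilde O(d\sqrt T)$ is attained efficiently.** The total number of linear programs solved is polylogarithmic in $T$.
- **Degeneracy changes the rate.** Among instances with $\Gamma\ge1/10$ that satisfy Assumption 7.1, violation $\widetilde O(\sqrt T)$ forces regret $\widetilde\Omega(T^{1/4})$. So (1) cannot hold with instance-independent constants at degenerate optima. We match this lower bound.

**The technical ideas** are as follows. We aim at a reward target slightly above the optimal value, and minimise the larger of the shortfall and the violation. Below scale $\Gamma$, the sublevel sets of this loss are scaled copies of one another. Once one of them has been explored, each later scale needs samples at only one point, which removes the factor $d$. We also show that a minimiser of the estimated loss is eventually at least as rewarding as $x^*$. At a degenerate optimum this needs exploration that never ends, and we arrange for it eventually to cost only safety.

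### 1.1 Related Work

**Soft roundwise enforcement.** The metrics come from Efroni et al. (2020) and Chen et al. (2022). From GCS we take the gap $\Gamma$, and the observation that meeting the optimal constraints from outside costs no reward. Gangrade and Saligrama (2025) give the efficient method R-COLTS, for which both costs are $\widetilde O(d^{3/2}\sqrt T)$ over general convex domains. Zhou (2026) obtains $\sqrt T$ rates, with a factor $d^{5/2}$, for linear constrained MDPs without strict feasibility.

**Hard and aggregate enforcement.** Given a safe action, violations can be avoided at the price of $\sqrt T$ regret (Amani et al., 2019; Pacchiano et al., 2021). For aggregate metrics in contextual problems, Ben Yahmed (2026) obtains logarithmic regret and $\widetilde O(\sqrt T)$ violation under nondegeneracy.

**Tools.** Without unknown constraints, bounded regret at fixed confidence is known (Abbasi-Yadkori et al., 2011, for finitely many arms; Zhang et al., 2023, for linear bandits). Our target loss is the parametric function of level methods (Lemaréchal et al., 1995). Designs that control Gaussian width appear in Wagenmaker et al. (2021). Gopalan (2027) attains $O(d\sqrt T)$ efficiently in unconstrained linear bandits by optimising Gaussian objectives and comparing the noise with a Gaussian. Our Survey routine rests on the same principle. The determinant-doubling argument is that of Awerbuch and Kleinberg (2008), and our descent gap is in the spirit of Hoffman's (1952) error bound.

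## 2 Problem Setup

**Setting.** We use the model of GCS. The matrix $A$ has $m$ rows, of which the first $U\ge1$ are unknown. The other rows define a known polytope $\mathcal X$, and $\alpha$ is known. The vector $\mathbf 1_U$ has entries $\mathbf 1_U^i=\mathbb 1\{i\le U\}$. The program is feasible. We fix an optimal vertex $x^*$, with value $v^*$.

**Play.** In round $t$ the learner picks $x_t\in\mathcal X$. For each unknown vector $p\in\{\theta,a^1,\dots,a^U\}$, it observes $\langle p,x_t\rangle$ plus noise.

**Assumptions.** The unknown vectors and the points of $\mathcal X$ have norm at most $1$. Each noise coordinate is centred and $1$-subGaussian, given the past and the learner's random choices so far.

**Metrics.** Write

$$r(x)=v^*-\langle\theta,x\rangle,\qquad g_i(x)=\langle a^i,x\rangle-\alpha^i,\qquad \ell=\max\{r,g_1,\dots,g_U\}.$$

On $\mathcal X$ we have $0\le\ell\le2$, and both metrics are at most the total *loss* $\sum_{t\le T}\ell(x_t)$. Let $J=\{i:g_i(x^*)=0\}$. We call $x^*$ *nondegenerate* if $|J|=d$.

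**The gap of GCS.** For a set $I$ of $d$ indices and $\zeta\ge0$, let

$$v(\zeta;I)=\sup\{\langle\theta,x\rangle: Ax\le\alpha+\zeta\mathbf 1_U,\ \ g_i(x)\ge-\zeta\mathbf 1_U^i\ \ \forall i\in I\}.$$

Let $\zeta_*(I)\in[0,\infty]$ be the least $\zeta$ at which this program is feasible. If it is finite, let $\mathfrak s(I)$ be the least $C$ such that $v(\zeta;I)\le v(\zeta_*;I)+C(\zeta-\zeta_*)$ for all $\zeta\ge\zeta_*$. This is finite and nonnegative, since $v(\cdot;I)$ is nondecreasing and piecewise linear. Then

$$\eta_*(I)=\frac{v^*-v(\zeta_*;I)+\zeta_*(I)\mathfrak s(I)}{1+\mathfrak s(I)},\qquad \Gamma=\min_{I\not\subset J}\max\{\zeta_*(I),\eta_*(I)\}.$$

We replace $\Gamma$ by $\min(\Gamma,1)$.

**Notation.** Put $L=\log(3U/\delta)$, $L_T=L+\log\log(3T)$, $\lambda(\mu)=\log(e+1/\mu)$, and

$$B(\mu)=\frac{d^2}{\mu}\,\lambda(\mu)\,\big(L+\log(d\lambda(\mu))\big).$$

All constants in $O(\cdot)$ are absolute, and $\widetilde O(X)$ means $O(LX\log^{O(1)}(2+X))$. In particular, $\widetilde O(X)$ is independent of $T$ whenever $X$ is.

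## 3 A Target-Overshooting Algorithm for Safe Linear Bandits

For a *target* $\tau$, define

$$f_\tau(x)=\max\{\tau-\langle\theta,x\rangle,\ g_1(x),\dots,g_U(x)\},\qquad h(\tau)=\min_{\mathcal X}f_\tau .$$

The function $f$ is jointly convex in $(x,\tau)$. The function $h$ is convex, nondecreasing and $1$-Lipschitz. It satisfies $h(v^*)=0$, and is positive exactly when $\tau>v^*$. For such $\tau$ we have $\ell\le f_\tau$.

The algorithm uses targets $\tau_k$ that decrease to $v^*$. We write $f_k=f_{\tau_k}$ and $h_k=h(\tau_k)$. Sublevel sets are always taken within $\mathcal X$.

### 3.1 Confidence Sets and Widths

A *record* consists of a polytope $Q$, a width $\pi>0$, and an affine prediction $\varphi_p$ for each unknown vector $p$. It is *valid* if $|\varphi_p(x)-\langle p,x\rangle|\le\pi/2$ on $Q$ for each $p$. We begin with records for $\mathcal X$ and for each standard basis vector $e_i$. These have width $2$ and zero predictions, so they are valid.

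The *estimate* $\hat p$ is any vector that satisfies the inequalities of all records in place of $p$. It is recomputed after each new record. Hats, as in $\hat f_k$ and $\hat g_i$, denote the use of current estimates.

The *width* $w$ is the norm whose unit ball is the convex hull of the sets $\pm Q/\pi$ over all records. It only decreases with time. If the records are valid, then

$$|\langle\hat p-p,u\rangle|\le w(u)\qquad\text{for all }u\in\mathbb R^d,\tag{2}$$

because the left side is a seminorm that is at most $\pi$ on each $Q$.

### 3.2 Target-Overshooting Safe Selection

We use two published facts.

**(F1)** (Awerbuch and Kleinberg, 2008.) Every compact set contains a *spanner*: a basis of its linear span in which all points of the set have coefficients in $[-2,2]$. One can be found with $O(d^2\log 2d)$ linear optimisations over the set.

**(F2)** (Talagrand's comparison inequality; Vershynin, 2018, Theorems 8.5.5 and 8.6.1.) Suppose $\mathbb Ee^{\langle u,Z\rangle}\le e^{\|u\|^2/2}$ for all $u$. Let $G$ be standard Gaussian and $H$ a bounded set. For an absolute constant $C_0$, with probability at least $1-2e^{-R}$,

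$$\sup_{u\in H}|\langle Z,u\rangle|\le C_0\Big(\mathbb E\sup_{u\in H}|\langle G,u\rangle|+\sqrt R\,\sup_{u\in H}\|u\|\Big).$$

Set $c=10^{-5}$ and $W=30d/c$. The subroutines are defined after the algorithm.

**Algorithm TOSS($\delta$).** Set $\tau_0=200$ and $\tau_1=101$. In phase $k=1,2,\dots$:

1. Let $(\hat x_k,\epsilon_k)$ be a vertex of $\{(x,z):x\in\mathcal X,\ \hat f_k(x)\le z\}$ that minimises $z$. Fix
$$P_k=\{\hat f_k\le2\epsilon_k\},\qquad \hat J_k=\{i\le m:\max_{P_k}\hat g_i\ge-\epsilon_k\mathbf 1_U^i\}.$$
2. Let $j\le k$ be the least index such that $P_j$ contains a translate of $\frac{\epsilon_j}{5\epsilon_k}P_k$. The index $k$ always qualifies. If Survey($j$) has not yet been run, run Scout($j$) and then Survey($j$).
3. If $|\hat J_k|\le d$, set $y=\hat x_k$. Otherwise run Scout($k$) and set $y=\mathrm{Lift}_k(\hat x_k)$. Run Measure($y,\ c\epsilon_k,\ \delta/(8k^2)$).
4. With $s_k=\tau_{k-1}-\tau_k$, set
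$$\tau_{k+1}=\max\{\tau_k-2s_k,\ \tau^\circ\},\qquad \tau^\circ=\sup\{\tau:\min_{\mathcal X}\hat f_\tau\le\epsilon_k/2\}.$$
The phase is *halving* if $\tau_{k+1}=\tau^\circ$, and *doubling* otherwise.

We take $\sup\emptyset=-\infty$. If a step is undefined, which can happen only after an invalid record, the algorithm plays arbitrarily from then on.

**Measure($x,\pi,\delta'$)** plays $x$ for $\lceil8\pi^{-2}\log(2(U+1)/\delta')\rceil$ rounds. It records $\{x\}$ with width $\pi$, using the sample means as predictions.

**Lift$_j(x)$** is a minimiser of $\hat f_j(y)+W\,w(y-x)$ over $y\in\mathcal X$.

**Scout($j$)** explores rewarding actions without regard to safety. It repeats the following steps.

- Take a spanner of the unit ball of $w$. Let $\Psi$ consist of its coordinate functionals multiplied by $\pm d$. Then $\bar\psi=\max_{\psi\in\Psi}\psi$ satisfies $w\le\bar\psi\le2dw$.
- Find a pair $(\psi,b)\in\Psi\times\mathcal X$ maximising
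$$F(\psi,x)=(8W+2)\psi(x)-\big(\tau_j-\langle\hat\theta,x\rangle+\psi(x)\big)_+ .$$
For fixed $\psi$ this has two affine pieces. We can therefore choose $b$ to be a vertex of $\mathcal X$ or to satisfy $\langle\hat\theta,b\rangle-\psi(b)=\tau_j$, and we do so.
- Put $\pi=w(b)/(2d)$. If $\pi<\sigma_j:=\sqrt{d\epsilon_j}\,\lambda(\epsilon_j)$, stop. Otherwise run Measure($b,\ \pi,\ \delta\pi/(18d)$).

**Survey($j$)** works in the linear span of $P_j$, with $R=\lceil\log(20Udj^2/\delta)\rceil$.

- Start a list $(z_l)$ with $4dR$ copies of each element of a spanner of $P_j$. Let $V=\sum_l z_lz_l^\top$ be the sum over the current list.
- Repeat $d^2R$ times: draw a standard Gaussian $G$, and append a maximiser of $|\langle V^{-1/2}G,z\rangle|$ over $z\in P_j$.
- Compute all the points $z_l'=\mathrm{Lift}_j(z_l)$. Play each of them $n=\lceil(16C_0/(c\epsilon_j))^2\rceil$ times.
- For each $p$, let $Y_l$ be the mean feedback at $z_l'$ plus $\langle\hat p,z_l-z_l'\rangle$. Record $P_j$ with width $c\epsilon_j$ and prediction $\varphi_p(x)=x^\top V^{-1}\sum_l z_lY_l$.

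The algorithm always knows the current loss up to a small relative error. The next two lemmas are proved in §A.

**Lemma 3.1.** *While all records are valid, the following hold for every phase $k$ that has begun.*

1. *$v^*<\tau_k<\tau_{k-1}$, $\ h_{k-1}/3\le h_k\le h_{k-1}$, and $w\le f_k/50$ on $\mathcal X$. If phase $k-1$ was halving, then $h_k\le0.6h_{k-1}$.*
2. *$0.98h_k\le\epsilon_k\le1.02h_k$, and $\{f_k\le1.5h_k\}\subset P_k\subset\{f_k\le2.1h_k\}$.*
3. *If $x\in P_k$ and $y=\mathrm{Lift}_k(x)$, then $f_k(y)\le3h_k$ and $w(y-x)\le c\epsilon_k/(10d)$.*

**Lemma 3.2.** *With probability at least $1-\delta$, every record ever made is valid.*

All later lemmas about TOSS are stated on this event.

## 4 Warm Up: Worst-Case Bounds in Polynomial Time

A round has *index* $j$ if it belongs to Survey($j$) or to the measurement of $y$ in phase $j$. All other rounds are *scouting rounds*. By Lemma 3.1, a round of index $j$ has loss at most $3h_j$. The results of this section are proved in §B.

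**Lemma 4.1.** *For every $\mu>0$, only $O(\lambda(\mu))$ phases have $h_k\in[\mu,2\mu)$. The rounds whose index satisfies $h_j\ge\mu$ have total loss $O(B(\mu))$.*

**Lemma 4.2.** *All calls Scout($j$) with $j\le k$ together take $O(L/h_k)$ rounds.*

**Theorem 4.3.** *On every instance, with probability at least $1-\delta$, for all $T$,*

$$\max(\mathscr E_T,\mathscr S_T)=O\Big(d\sqrt{T\log(3T)\,(L_T+\log d)}\Big).$$

*On the same event, the first $T$ rounds require $\mathrm{poly}(d,m,\log(T/\delta))$ linear programs, each with polynomially many variables and constraints.*

For $T\ge d^2$, the rate $d\sqrt T$ is necessary already on a cube with no binding unknown constraints (Lattimore and Szepesvári, 2020, Theorem 24.1).

## 5 Impossibility of Better Rates in Terms of the Gap

Two lower bounds, proved in §E, determine what to aim for. The first adapts Farrell's (1964) iterated-logarithm obstruction.

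**Theorem 5.1.** *Suppose that on every nondegenerate instance with $d=U=1$ and $\Gamma\ge1/12$, an algorithm satisfies $\mathbb P(\forall T:\mathscr E_T+\mathscr S_T\le\phi(T))\ge1/2$. Then $\phi(T)$ is not $o(\sqrt{T\log\log T})$.*

**Theorem 5.2.** *Fix an algorithm, $T\ge1$ and $S\ge T^{1/3}$. There is an instance with $d=U=2$ and $\Gamma\ge1/10$, satisfying Assumption 7.1 of GCS, on which with probability at least $2/5$,*

$$\mathscr S_T>S\qquad\text{or}\qquad\mathscr E_T\ge\tfrac1{400}\sqrt{T/S}.$$

In Theorem 5.2 the feasible set is a triangle whose apex touches a side of $\mathcal X$. The apex can be located only to within $T^{-1/2}$. To lose no reward, the learner must err towards its more rewarding side. But a safety budget $S$ cannot reveal the sign of a reward slope of order $S^{-1/2}$.

**Consequence for the earlier bound.** Taking $S=\widetilde O(\sqrt T)$ gives regret $\widetilde\Omega(T^{1/4})$. The proof in GCS derives (1) with absolute constants, so it cannot be correct under Assumption 7.1 alone. The difficulty lies in their Lemma 7.2. At a degenerate vertex, $d$ active constraints may express $\theta$ with a negative coefficient, and violating them can then lose reward.

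Our instance depends on $T$, so it does not exclude a version of (1) with further instance-dependent constants. It does not affect nondegenerate optima.

## 6 Structural Behaviour of TOSS

The results of this section are proved in §C.

### 6.1 Self-Similarity Below the Gap

If $\Gamma>0$, let $j_0$ be the first index with $3h_{j_0}<\Gamma$. It exists by Lemma 4.1, and $h_{j_0}\ge\Gamma/9$ by Lemma 3.1.

**Lemma 6.1.** *Suppose $\Gamma>0$. Then:*

1. *Survey($j$) is never run with $j>j_0$.*
2. *Every phase with $h_k<\Gamma/18$ is halving.*
3. *$\hat J_k\subset J$ for all $k\ge j_0$.*

The test in step 3 of the algorithm is sound on every instance.

**Lemma 6.2.** *If $|\hat J_k|\le d$, then $r(\hat x_k)\le0$.*

### 6.2 The Descent Gap

By Theorem 5.2, degenerate instances need a second parameter.

**Definition 6.3.** For any $I\subset\{1,\dots,m\}$, let

$$\mathcal Z(I)=\{z\in\mathcal X: g_i(z)\ge\tfrac12r(z)\mathbf 1_U^i\ \ \forall i\in I\},\qquad\Delta(I)=\sup_{\mathcal Z(I)}r .$$

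The *descent gap* is $\Delta=\min\big(\{1\}\cup\{\Delta(I):\Delta(I)>0\}\big)$.

There are finitely many sets $I$, so **$\Delta>0$ on every instance**. If $z\in\mathcal Z(I)$, the direction $x^*-z$ gains reward $r(z)$ and reduces each unknown constraint in $I$ by at least $r(z)/2$. Scouting eventually makes such directions visible to the estimates.

**Lemma 6.4.** *After Scout($j$), every $x\in\mathcal X$ satisfies*

$$w(x)\le5d^2\sigma_j+\frac{(\tau_j-\langle\theta,x\rangle)_+}{8W}.$$

*If Scout measures $b$ at width $\pi$ and $r(b)>0$, then $\Delta\le r(b)\le40Wd^2\pi$.*

**Lemma 6.5.** *Let $\xi_j=80Wd^2\sigma_j+6h_j=O(d^{7/2}\sqrt{h_j}\,\lambda(h_j))$. Let $x\in P_j$, and let $y=\mathrm{Lift}_j(x)$ be computed after Scout($j$). If $r(y)>0$, then $\xi_j\ge\Delta$. If also $\Gamma>0$, then $r(y)\le4h_j\xi_j/\Gamma$.*

## 7 Bounded Efficacy Regret and Dimension-Free Safety Violation

The main result is proved in §D.

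**Theorem 7.1.** *With probability at least $1-\delta$, TOSS($\delta$) satisfies Theorem 4.3 and all of the following, simultaneously for all $T$.*

*(a) On every instance, $\ \mathscr E_T=\widetilde O(d^9/\Delta^2)$.*

*(b) If $\Gamma>0$, then*

$$\mathscr S_T=O\big(B(\Gamma)+\sqrt{TL_T}\big),\qquad \mathscr E_T=\widetilde O\Big(\Gamma^{-1}\min\big\{d^{7/2}T^{1/4},\ d^7/\Delta\big\}\Big).$$

*(c) If $\Gamma>0$ and $x^*$ is nondegenerate, then $\ \mathscr E_T=O(B(\Gamma))=\widetilde O(d^2/\Gamma)$.*

Part (c) uses the same gap as (1) and removes the horizon. Its bound is $O(\Gamma^{-1}d^2\log^2T)$ as soon as $T\ge3dU/(\delta\Gamma)$, and it does not grow afterwards. Taking $\delta=1/T$ in (a) gives expected efficacy regret of order $\log T$ on every fixed instance.

**Tightness.** By Theorems 5.1 and 5.2, the rate $\sqrt{T\log\log T}$ in (b) is optimal, and the rate $T^{1/4}$ is optimal up to logarithms.

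## 8 Discussion

Over polytopes, the growing cost of locating the optimum can be charged entirely to safety. When $\Gamma>0$, that cost is asymptotically of the same order as for estimating $U+1$ scalar means.

The results have limits. The powers of $d$ for degenerate instances are not optimised, and we do not claim that the dependence on $\Delta$ is sharp. In (c), $\log(U/\delta)$ multiplies $d^2$, whereas in (1) it multiplies $d\log T$. The numerical constants are far too large for practical use. Finally, we do not know whether dimension-free violation is possible when the optimum is not unique.

## A Consistency of the Estimates

### A.1 Proof of Lemma 3.1

**Part 1 implies parts 2 and 3.** Since $w$ only decreases, (2) gives $0.98f_k\le\hat f_k\le1.02f_k$ from the start of phase $k$ onwards. Part 2 follows. Comparing $y$ with $x$ in the definition of Lift gives

$$0.98f_k(y)+Ww(y-x)\le1.02\cdot2.1h_k .$$

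Hence $f_k(y)\le3h_k$ and $w(y-x)\le3\epsilon_k/W=c\epsilon_k/(10d)$.

We prove part 1 by induction. For $k=1$ we have $100\le f_1\le102$, $h_0\le201$ and $w\le2$ on $\mathcal X$. Assume part 1 up to $k$, and consider step 4 of phase $k$.

**Accuracy on $P_k$.** Let $j$ be the index chosen in step 2. For $x\in P_k$, the vector $\frac{\epsilon_j}{5\epsilon_k}(x-\hat x_k)$ lies in $P_j-P_j$, and $w\le c\epsilon_j$ on $P_j$. So $w(x-\hat x_k)\le10c\epsilon_k$. Step 3 and part 3 give $w(\hat x_k)\le2c\epsilon_k$. Thus $w\le12c\epsilon_k$ on $P_k$.

**Accuracy on $\mathcal X$.** Let $x_0$ minimise $f_k$. For $x\in\mathcal X$ put $\beta=h_k/(2f_k(x))\le1/2$. By convexity, $y=(1-\beta)x_0+\beta x$ has $f_k(y)\le1.5h_k$. So $x_0,y\in P_k$, and

$$w(x)\le\frac{w(y)+w(x_0)}{\beta}\le50c\,f_k(x).\tag{3}$$

**Moving the target.** Since $\min\hat f_k\ge0.98h_k>\epsilon_k/2$, we have $\tau^\circ<\tau_k$. Thus $\tau_{k+1}=\tau_k-\beta s_k$ for some $\beta\in(0,2]$. By continuity, $\min\hat f_{k+1}\ge\epsilon_k/2$, with equality if the phase is halving.

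Let $x_1$ minimise $f_{k-1}$. For $x\in\mathcal X$ put $y=(x+\beta x_1)/(1+\beta)$. As $(1+\beta)\tau_k=\tau_{k+1}+\beta\tau_{k-1}$, joint convexity gives

$$(1+\beta)f_k(y)\le f_{k+1}(x)+\beta h_{k-1}.$$

Also $f_k(x_1)\le h_{k-1}\le3h_k$. By (3),

$$w(x)\le(1+\beta)w(y)+\beta w(x_1)\le50c\,\big(f_{k+1}(x)+12h_k\big).\tag{4}$$

Therefore

$$0.49h_k\le\hat f_{k+1}(x)\le1.0005f_{k+1}(x)+0.006h_k .$$

This gives $h_{k+1}\ge h_k/3>0$, and so $\tau_{k+1}>v^*$. Now (4) yields $w\le1850c\,f_{k+1}\le f_{k+1}/50$. If the phase is halving, then $0.98h_{k+1}\le\epsilon_k/2\le0.51h_k$, so $h_{k+1}\le0.6h_k$. ∎

### A.2 Counting Scouting Measurements

Scouting widths are at most $1$, since $w\le2$ on $\mathcal X$.

**Lemma A.1.** *For $\mu\le1$, at most $d\log_2(2/\mu)$ scouting measurements in the entire run have width at least $\mu$. The widths of all scouting measurements sum to at most $6d$. Neither claim needs validity.*

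*Proof.* Maintain a basis of vectors that have $w\le1$ and Euclidean norm at most $1/\mu$, starting from the vectors $e_i/2$. Suppose $b$ is about to be measured at width $\pi\ge\mu$. Then $w(b/\pi)=2d$, so some coefficient of $b/\pi$ in the basis has magnitude at least $2$. Exchange the corresponding basis vector for $b/\pi$.

After the measurement $w(b/\pi)\le1$, and the absolute determinant has at least doubled. It starts at $2^{-d}$ and never exceeds $\mu^{-d}$, which proves the count. Grouping widths dyadically bounds their sum by $\sum_{l\ge0}2^{-l}d(l+2)=6d$. ∎

### A.3 Proof of Lemma 3.2

By the subGaussian tail bound, Measure($x,\pi,\delta'$) makes an invalid record with conditional probability at most $\delta'$. We next analyse Survey($j$), conditionally on a past in which all records are valid.

**The design.** Let $q\le d$ be the dimension of the span of $P_j$. If $q=0$, the zero prediction is exact, so assume $q\ge1$. Let $V_l$ be the matrix after $l$ random additions, and put $N=d^2R$. The spanner property gives

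$$\|x\|^2_{V_l^{-1}}\le\|x\|^2_{V_0^{-1}}\le1/R\qquad(x\in P_j).\tag{5}$$

Let $X_l\in[0,1]$ be the squared $V_{l-1}^{-1}$-norm of the $l$-th added point. By (5), $\operatorname{tr}(V_0^{-1}V_N)\le q+d^2$. The matrix determinant lemma and the AM–GM inequality give

$$\sum_lX_l\le2\log\det(V_0^{-1}V_N)\le2q\log(1+d^2/q)\le2d\log(1+d).$$

Write $\bar X_l$ for the conditional mean of $X_l$ given the earlier draws. Since $e^{-x}\le1-x/2$ on $[0,1]$, the process $\exp\sum_l(\bar X_l/2-X_l)$ is a supermartingale. So with probability at least $1-e^{-R}$,

$$\sum_l\bar X_l\le4d\log(1+d)+2R\le6dR .$$

Let $\omega_l=\mathbb E_G\sup_{x\in P_j}|\langle V_l^{-1/2}G,x\rangle|$. The Cauchy–Schwarz inequality gives $\omega_{l-1}^2\le d\bar X_l$. Also $\omega_l$ is nonincreasing, by Jensen's inequality: a centred Gaussian with larger covariance is obtained by adding an independent centred Gaussian. Hence $N\omega_N^2\le6d^2R$, that is, $\omega_N^2\le6$.

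**The prediction.** Condition on such a design, and write $V=V_N$. For each $p$,

$$Y_l=\langle p,z_l\rangle+\beta_l+\nu_l,$$

where $\nu_l$ is an average of $n$ noise terms and $\beta_l=\langle\hat p-p,z_l-z_l'\rangle$. Lemma 3.1 gives $|\beta_l|\le c\epsilon_j/(10d)$. The list has at most $5d^2R$ entries. So for $x\in P_j$, by Cauchy–Schwarz and (5),

$$\Big|x^\top V^{-1}\sum_lz_l\beta_l\Big|\le\|x\|_{V^{-1}}\Big(\sum_l\beta_l^2\Big)^{1/2}\le\frac{\sqrt5}{10}c\epsilon_j\le\frac{c\epsilon_j}4 .$$

The design is fixed before play, so $Z=\sqrt n\,V^{-1/2}\sum_lz_l\nu_l$ satisfies the hypothesis of (F2). Apply (F2) with $H=V^{-1/2}P_j$. With probability at least $1-2e^{-R}$, the noise contributes at most $C_0(\sqrt6+1)/\sqrt n\le c\epsilon_j/4$, uniformly on $P_j$. The record is therefore invalid with probability at most $(2U+3)e^{-R}\le\delta/(4j^2)$.

**The union bound.** Each survey is run at most once. By Lemma A.1, on every path the conditional failure probabilities sum to at most

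$$\sum_j\frac{\delta}{4j^2}+\sum_k\frac\delta{8k^2}+\frac\delta3<\delta .$$

This bounds the probability that there is a first invalid record. ∎

## B Proofs of the Worst-Case Bounds

**Proof of Lemma 4.1.** We claim that $s_k\ge0.4h_{k-1}$ for all $k$. This holds for $k=1$. A halving phase has $s_{k+1}\ge h_k-h_{k+1}\ge0.4h_k$, since $h$ is $1$-Lipschitz. A doubling phase has $s_{k+1}=2s_k$, which preserves the claim.

All steps are at most $201$. So a run of consecutive doubling phases with $h_k\ge\mu$ has length $O(\lambda(\mu))$. The phases with $h_k\in[\mu,2\mu)$ are consecutive. At most two of them are halving, because $0.6^2<1/2$. This proves the first claim.

Summing over dyadic ranges gives

$$\#\{k:h_k\ge\mu\}=O(\lambda(\mu)^2),\qquad\sum_{k:h_k\ge\mu}h_k^{-a}=O(\lambda(\mu)\mu^{-a})\quad\text{for }a\in\{\tfrac12,1\}.\tag{6}$$

There are $O(d^2(L+\log(dj))/h_j^2)$ rounds of index $j$, each with loss at most $3h_j$. The second claim follows from (6). ∎

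**Proof of Lemma 4.2.** Let $\sigma_j$ be the smallest of $\sigma_1,\dots,\sigma_k$. If $\sigma_j>1$, nothing is measured. Otherwise $d\le1/\epsilon_j$, so $\log(2d/\sigma_j)=O(\lambda(\epsilon_j))$. By Lemma A.1 there are $O(d\lambda(\epsilon_j))$ measurements. Each has length $O((L+\lambda(\epsilon_j))/\sigma_j^2)$. The total is $O(L/\epsilon_j)=O(L/h_k)$. ∎

**Proof of Theorem 4.3.** Let round $T$ lie in phase $K$. Step 3 of phase $k$ measures $y$ for $\Theta((L+\log k)/h_k^2)$ rounds. If $K\ge2$, then phase $K-1$ is complete and $h_{K-1}\le3h_K$, so

$$(L+\log K)/h_K^2=O(T).\tag{7}$$

Phase $1$ has $h_1\ge100$ and no scouting rounds. So in all cases $1/h_K=O(\sqrt T)$ and $K=O(\log^23T)$. By Lemma 4.2 there are $O(\sqrt{LT})$ scouting rounds. For any $\mu>0$, Lemma 4.1 now gives

$$\sum_{t\le T}\ell(x_t)\le3\mu T+O\big(B(\mu)+\sqrt{LT}\big).$$

Taking $\mu=d\sqrt{\log(3T)(L_T+\log d)/T}$ proves the bound.

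For the computational claim, note that $\sigma_j=\Omega(T^{-1/4})$ for $j\le K$. By Lemma A.1 there are $O(d\log3T+K)$ records. Each kind of step reduces to linear programming:

- The unit ball of $w$ is the convex hull of that many explicit polytopes, so it has a linear description of polynomial size with auxiliary variables. This covers Lift and the spanners in Scout.
- Agreement of $\hat p$ with a record has such a description by LP duality.
- A translate $z+\rho P_k$ satisfies an inequality $\langle u,x\rangle\le b$ exactly when $\langle u,z\rangle+\rho\max_{P_k}\langle u,\cdot\rangle\le b$. This covers step 2.
- The value $\tau^\circ$ equals $\epsilon_k/2+\sup\{\langle\hat\theta,x\rangle:x\in\mathcal X,\ \hat g_i(x)\le\epsilon_k/2\ \forall i\le U\}$.

The remaining optimisations are linear, or split into at most $4d$ linear ones. Their number is polynomial by (F1). ∎

## C Proofs of the Structural Results

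### C.1 Geometry Below the Gap

The first lemma is a deterministic consequence of the argument for Lemma 6.9 of GCS.

**Lemma C.1.** *If $x\in\mathcal X$ and $\ell(x)\le\zeta<\Gamma$, then $g_i(x)<-\zeta\mathbf 1_U^i$ for all $i\notin J$.*

*Proof.* Suppose this fails for some $i\notin J$. The polytope

$$\{y:Ay\le\alpha+\zeta\mathbf 1_U,\ g_i(y)=g_i(x)\}$$

contains $x$. Take a vertex $y$ of it that maximises $\langle\theta,\cdot\rangle$. At least $d-1$ inequalities other than the $i$-th are tight at $y$. Let $I$ consist of $i$ and $d-1$ of these, so that $I\not\subset J$.

The point $y$ is feasible for the program defining $v(\zeta;I)$. Hence $\zeta\ge\zeta_*(I)$, and

$$v^*-\zeta\le\langle\theta,x\rangle\le v(\zeta;I)\le v(\zeta_*;I)+\mathfrak s(I)(\zeta-\zeta_*).$$

Rearranging gives $\zeta\ge\eta_*(I)$. So $\zeta\ge\Gamma$, a contradiction. ∎

**Lemma C.2.** *Let $x\in\mathcal X$, $\tau\ge v^*$ and $\rho\ge1$ satisfy $\rho f_\tau(x)<\Gamma$. Put $x(s)=x^*+s(x-x^*)$ and $\tau(s)=v^*+s(\tau-v^*)$. Then $x(\rho)\in\mathcal X$ and $f_{\tau(\rho)}(x(\rho))\le\rho f_\tau(x)$.*

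*Proof.* The quantities $\tau(s)-\langle\theta,x(s)\rangle$ and $g_i(x(s))$, for $i\in J$, are proportional to $s$. The other $g_i(x(s))$ are negative at $s=0$. Suppose that $s\le\rho$ is the first value at which one of them vanishes. Then $x(s)\in\mathcal X$ and $\ell(x(s))\le sf_\tau(x)<\Gamma$, which contradicts Lemma C.1. So they stay negative, and both claims follow. ∎

**Proof of Lemma 6.1.** Fix $k\ge j_0$, and put $\rho=(\tau_{j_0}-v^*)/(\tau_k-v^*)$. Convexity and $h(v^*)=0$ give $\rho h_k\le h_{j_0}<\Gamma$. Lemma C.2, applied to a minimiser of $f_k$, gives $h_{j_0}\le\rho h_k$. Hence

$$\frac{h_k}{\tau_k-v^*}=\frac{h_{j_0}}{\tau_{j_0}-v^*}\qquad(k\ge j_0).\tag{8}$$

*Part 1.* By Lemmas 3.1 and C.2, the set $P'=x^*+\rho(P_k-x^*)$ lies in $\{f_{j_0}\le3h_{j_0}\}$. If $x_0$ minimises $f_{j_0}$, then

$$\tfrac34x_0+\tfrac14P'\subset\{f_{j_0}\le1.5h_{j_0}\}\subset P_{j_0}.$$

So $P_{j_0}$ contains a translate of $\frac\rho4P_k$. Since $\epsilon_{j_0}/(5\epsilon_k)\le\rho/4$ and $P_k$ is convex, step 2 selects an index $j\le j_0$. In phases before $j_0$ this is automatic.

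*Part 2.* If phase $k\ge j_0$ is halving, then (8) gives $\tau_{k+1}-v^*\le0.6(\tau_k-v^*)$. Hence $\tau_{k+1}-2s_{k+1}<v^*<\tau_{k+2}$, so phase $k+1$ is also halving. Thus if phase $k\ge j_0$ is doubling, so are all of the phases $j_0,\dots,k$. In that case

$$\tau_{j_0}-\tau_k=s_{j_0+1}+\dots+s_k\le s_{k+1}<\tau_k-v^* .$$

By (8), $h_k\ge h_{j_0}/2\ge\Gamma/18$.

*Part 3.* On $P_k$ we have $w\le\epsilon_k$. So if $i\in\hat J_k$, some $x\in P_k$ has $g_i(x)\ge-2\epsilon_k\mathbf 1_U^i\ge-3h_k\mathbf 1_U^i$. Also $\ell(x)\le3h_k<\Gamma$. Lemma C.1 gives $i\in J$. ∎

### C.2 The Efficacy of the Selected Actions

**Proof of Lemma 6.2.** Suppose $r(\hat x_k)>0$. Then

$$f_k(x^*)=\tau_k-v^*<f_k(\hat x_k)\le\epsilon_k/0.98\le1.5h_k .$$

So $x^*\in P_k$. Since $w\le\epsilon_k$ on $P_k$, it follows that $J\subset\hat J_k$.

At least $d+1$ inequalities are tight at the vertex $(\hat x_k,\epsilon_k)$, and at most one of them involves the objective. The indices of the others lie in $\hat J_k$. They exhaust $\hat J_k$, because $|\hat J_k|\le d$.

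Thus every $i\in J$ has $\hat g_i(\hat x_k)=\epsilon_k\mathbf 1_U^i$, for the estimates of step 1. By (2), $g_i(\hat x_k)\ge0$, that is, $\langle a^i,\hat x_k-x^*\rangle\ge0$. By LP duality, $\theta$ is a nonnegative combination of the $a^i$ with $i\in J$. Hence $r(\hat x_k)\le0$, a contradiction. ∎

**Proof of Lemma 6.4.** The value $F(\psi,x)$ is strictly increasing in $\psi(x)$. So for fixed $x$ it is maximised when $\psi(x)=\bar\psi(x)$. By (2) and $w\le\bar\psi$,

$$8W\bar\psi(x)\le\max_\psi F(\psi,x)+(\tau_j-\langle\theta,x\rangle)_+\le10W\bar\psi(x).$$

Also $\bar\psi(b)\le2dw(b)=4d^2\pi$. The maximality of $b$ therefore gives, for all $x\in\mathcal X$,

$$8Ww(x)-(\tau_j-\langle\theta,x\rangle)_+\le40Wd^2\pi-(\tau_j-\langle\theta,b\rangle)_+ .\tag{9}$$

At termination $\pi<\sigma_j$, which proves the first claim. Taking $x=x^*$ in (9) gives $r(b)\le40Wd^2\pi$.

If $\langle\hat\theta,b\rangle-\psi(b)=\tau_j$, then $\langle\theta,b\rangle\ge\tau_j>v^*$, because $\psi(b)=\bar\psi(b)\ge w(b)$. So $r(b)>0$ forces $b$ to be a vertex of $\mathcal X$. Let $I$ be the set of known constraints tight at $b$. Then $\mathcal Z(I)=\{b\}$, and so $r(b)=\Delta(I)\ge\Delta$. ∎

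**Proof of Lemma 6.5.** Suppose $r(y)>0$. Then $\tau_j-v^*<f_j(y)\le3h_j$. Let $I$ consist of the known constraints tight at $y$, and the unknown constraints with $\hat g_i(y)=\hat f_j(y)$. For the latter,

$$g_i(y)\ge\hat f_j(y)-w(y)\ge0.96f_j(y)\ge r(y)/2 .$$

So $y\in\mathcal Z(I)$. In particular $\Delta(I)\ge r(y)>0$, and hence $\Delta(I)\ge\Delta$.

Take $z\in\mathcal Z(I)$ with $r(z)=\Delta(I)$, and put $u=x^*-z$. Then

$$\langle\theta,u\rangle=r(z),\qquad\langle a^i,u\rangle=g_i(x^*)-g_i(z)\le-\tfrac12r(z)\mathbf 1_U^i\quad(i\in I).$$

So a small step from $y$ along $u$ stays in $\mathcal X$. Along $u$, every affine piece of $\hat f_j$ that is active at $y$ has slope at most $-r(z)/2+w(u)$. The penalty in Lift has slope at most $Ww(u)$. Since $y$ is a minimiser, $r(z)\le2(W+1)w(u)$. By Lemma 6.4,

$$r(z)\le4W\big(w(z)+w(x^*)\big)\le40Wd^2\sigma_j+\tfrac12r(z)+(\tau_j-v^*).$$

Thus $\Delta\le\Delta(I)\le\xi_j$.

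Now let $\Gamma>0$. If $4h_j\ge\Gamma$, the last claim follows from $r(y)\le\xi_j$. Otherwise put $\rho=\Gamma/(4h_j)$ and $z'=x^*+\rho(y-x^*)$. Lemma C.2 gives $z'\in\mathcal X$. Moreover $r(z')=\rho r(y)$, and $g_i(z')\ge\rho g_i(y)$ because $g_i(x^*)\le0$. So $z'\in\mathcal Z(I)$, and $\rho r(y)\le\Delta(I)\le\xi_j$. ∎

## D Proof of the Main Theorem

Work on the event of Lemma 3.2, and let round $T$ lie in phase $K$. By Lemma 6.2, efficacy regret arises only in scouting rounds and at lifted points. Every lift of index $j$ is computed after Scout($j$).

**Scouting rounds.** Consider a scouting measurement with $r(b)>0$. Lemma 6.4 gives $\pi=\Omega(\Delta/d^3)$. The stopping rule and $1/h_K=O(\sqrt T)$ give $\pi=\Omega(\sqrt d\,T^{-1/4})$. Let $\mu$ be the larger of these two lower bounds. We may assume $\mu\le1$, since otherwise there is no such measurement.

By Lemma 6.4, each such measurement has regret $O(d^3(L+\log(d/\mu))/\mu)$. By Lemma A.1 there are at most $d\log_2(2/\mu)$ of them. Their total regret is

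$$\widetilde O(d^4/\mu)=\widetilde O\big(\min\{d^{7/2}T^{1/4},\ d^7/\Delta\}\big).\tag{10}$$

**Part (a).** By Lemma 6.5, a lift of index $j$ has positive regret only if $\xi_j\ge\Delta$. This forces

$$h_j\ge\mu_\Delta:=\frac{c'\Delta^2}{d^7\log^2(2d/\Delta)}$$

for an absolute constant $c'>0$. By Lemma 4.1, these rounds cost $O(B(\mu_\Delta))=\widetilde O(d^9/\Delta^2)$. Adding (10) proves (a).

**Part (b), safety.** The rounds whose index has $h_j\ge\Gamma/18$ cost $O(B(\Gamma))$. By Lemma 6.1 they include all surveys. The remaining indexed rounds are measurements in halving phases, and the one in phase $k$ costs $O((L+\log k)/h_k)$. Over these phases $h_k$ decreases geometrically. By (7), their total is

$$O\big((L+\log K)/h_K\big)=O\big(\sqrt{T(L+\log K)}\big)=O(\sqrt{TL_T}).$$

There are $O(\sqrt{LT})$ scouting rounds, and each costs at most $2$.

**Part (b), efficacy.** Surveys cost $O(B(\Gamma))$, and scouting costs (10). By Lemma 6.5, the measurement of $y$ in phase $k$ has regret

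$$O\Big(\frac{L+\log k}{h_k^2}\cdot\frac{h_k\xi_k}{\Gamma}\Big)=O\Big(\frac{d^{7/2}(L+\log k)\lambda(h_k)}{\Gamma\sqrt{h_k}}\Big).$$

It has no regret if $h_k<\mu_\Delta$. Sum over the phases with $h_k\ge\max(\mu_\Delta,h_K)$ using (6), and use $1/h_K=O(\sqrt T)$. This gives the stated bound.

**Part (c).** For $k\ge j_0$, Lemma 6.1 gives $|\hat J_k|\le|J|=d$. So step 3 does not scout, and by Lemma 6.2 its measurement has no regret. All calls to Scout and Survey therefore have index at most $j_0$. By Lemmas 4.1 and 4.2,

$$\mathscr E_T=O\big(B(\Gamma/9)+L/h_{j_0}\big)=O(B(\Gamma)).\qquad∎$$

## E Proofs of Lower Bounds

All noise in this section is independent and standard Gaussian.

### E.1 Proof of Theorem 5.1

Take $\mathcal X=[0,1]$, $\theta=1$, and the unknown constraint $x/(4z)\le1/4$, where $z\in[1/2,3/4]$. The optimum $x^*=z$ is nondegenerate, and $\ell(x)\ge|x-z|/3$. The constraint $x\ge0$ has $\eta_*=z$, and the constraint $x\le1$ has $\zeta_*\ge1/12$. So $\Gamma\ge1/12$.

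Suppose $\phi(T)=o(\sqrt{T\log\log T})$. For $n\ge2$ put $T_n=16^n$, $\kappa_n=\sqrt{(\log n)/T_n}$ and $z_n=1/2+\kappa_n$. Let $\mathbb P_n$ and $\mathbb P_0$ be the laws for $z=z_n$ and $z=1/2$. Define

$$H_n=\Big\{\sum_{t\le T}|x_t-z_n|\le3\phi(T)\ \text{ for all }T\le T_n\Big\}.$$

Then $\mathbb P_n(H_n)\ge1/2$. For $n'>n$ we have $|z_n-z_{n'}|\ge\kappa_n/2$. So on $H_n\cap H_{n'}$ we would have $\sqrt{T_n\log n}\le12\phi(T_n)$, which fails for large $n$. The events $H_n$ are thus eventually pairwise disjoint.

Over $T_n$ rounds, $\mathrm{KL}(\mathbb P_n\|\mathbb P_0)\le T_n\kappa_n^2/2=(\log n)/2$. Data processing gives

$$\tfrac12\log\big(1/\mathbb P_0(H_n)\big)-\log2\le\tfrac12\log n .$$

So $\mathbb P_0(H_n)\ge1/(4n)$. These probabilities have infinite sum, which contradicts disjointness. ∎

### E.2 Proof of Theorem 5.2

**The instances.** Let $s=1/(10\sqrt S)$ and $\kappa=1/(10\sqrt T)$. Write actions as $x=(u,y)/2$, with known constraints $|u|\le1$ and $0\le y\le1$. Define two instances, labelled $\pm$, by

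$$4\langle\theta,x\rangle=y\pm su,\qquad 4g_1=(u\mp\kappa y)-\tfrac{1-y}2,\qquad4g_2=-(u\mp\kappa y)-\tfrac{1-y}2 .$$

Both have $\alpha^1=\alpha^2=1/8$ and satisfy the norm bounds. The feasible set is the triangle with base $[-\frac12,\frac12]\times\{0\}$ and apex $(\pm\kappa,1)$. The apex is the unique optimum, and

$$4r^\pm=1-y+s\kappa\mp su .$$

The active constraints are $g_1$, $g_2$ and $y\le1$. Any two of them are linearly independent, so Assumption 7.1 of GCS holds.

**The gap.** A pair $I\not\subset J$ is of one of three types.

- It contains a side $|u|=1$. There $\max(g_1,g_2)\ge(1-\kappa-\frac12)/4\ge1/10$, so $\zeta_*(I)\ge1/10$.
- It consists of $y\ge0$ and $y\le1$. Then $\zeta_*(I)=\infty$.
- It consists of $y\ge0$ and an unknown constraint. Then $\zeta_*(I)=0$ and $v^*-v(0;I)\ge(1-s/2)/4$. At scale $\zeta$, the coordinate $u$ moves by at most $4\zeta$, so $\mathfrak s(I)\le s$. Hence $\eta_*(I)\ge1/5$.

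Thus $\Gamma\ge1/10$.

**Success limits the information.** Let $H^\pm$ be the set of action sequences that have $\mathscr S_T\le S$ and $\mathscr E_T<s\kappa T/4=\sqrt{T/S}/400$ in instance $\pm$. Since $r^++r^-\ge s\kappa/2$ on $\mathcal X$, these two sets are disjoint.

In either instance,

$$4\ell\ge|u|-\kappa-\tfrac{1-y}2\qquad\text{and}\qquad4\ell\ge1-y-s|u| .$$

Adding half of the second inequality to the first gives $|u|\le7\ell+2\kappa$. As $|u|\le1$, we get $u^2\le7\ell+2\kappa|u|$, and so $u^2\le14\ell+4\kappa^2$. On $H^\pm$, the total loss in instance $\pm$ is at most $2S$, because $S\ge T^{1/3}$. Hence $\sum_{t\le T}u_t^2\le29S$ on both sets.

Modify the algorithm so that it plays $0$ forever once its next action would break this last bound. This does not reduce the probability of either set. For the modified algorithm,

$$\mathrm{KL}(\mathbb P^+\|\mathbb P^-)=\mathbb E^+\sum_{t\le T}\Big(\frac{s^2u_t^2}8+\frac{\kappa^2y_t^2}4\Big)\le\frac{29}{800}+\frac1{400}<0.04 .$$

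By Pinsker's inequality and disjointness, $\mathbb P^+(H^+)+\mathbb P^-(H^-)\le1.15$. So one of these two probabilities is below $3/5$, for the original algorithm as well. ∎
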